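# Hölder Continuity before the Final Time of Optimal Boundary Controls for State-Constrained Parabolic Equations with Strongly Convex Control Cost.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Neumann boundary control of semilinear parabolic equations in a smooth domain of $\mathbb R^N$, under a smooth pointwise upper bound on the state which is inactive at the initial time. The cost is strongly convex in the control. The controls are either unconstrained, or subject to a lower bound satisfying an inward pointing condition. In every dimension $N\ge2$, we prove that a control satisfying Pontryagin's principle in qualified form is bounded, and is Hölder continuous before the final time. For $N=2,3$ every parabolic Hölder exponent $\alpha<1$ is admissible, and an example shows that $\alpha=1$ is not. Nothing is assumed about the structure of the contact set or of the multiplier.

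**Keywords.** Optimal control, boundary controls, semilinear parabolic equations, state constraints, regularity of optimal controls, obstacle problem, weighted positivity.

## 1 Introduction.

Let $\Omega\subset\mathbb R^N$ have boundary $\Gamma$, and set $Q=\Omega\times]0,T[$, $\Sigma=\Gamma\times]0,T[$. We consider the system

$$\frac{\partial y}{\partial t}+Ay+f(x,t,y)=0\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+g(s,t,y)=v\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega, \tag{1}$$

with the constraints

$$v\in V_{ad}=\{v\in L^\sigma(\Sigma)\mid v\ge\underline v\},\qquad y\le\psi\ \text{ on }\overline Q. \tag{2}$$

Here $\sigma>N+1$, and $\underline v$ is a real number or $-\infty$. The problem is

$$(P)\qquad \inf\{J(y,v)\mid (y,v)\text{ satisfies }(1),(2)\},$$

$$J(y,v)=\int_QF(x,t,y)\,dxdt+\int_\Sigma\big(G(s,t,y)+K(s,t,v)\big)\,dsdt+\int_\Omega L(x,y(T))\,dx,$$

where $K$ is strongly convex in $v$.

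Pontryagin's principle for such problems is due to Casas [3] for bounded controls, and to Raymond and Zidani [16] for unbounded ones. It expresses the optimal control as a function of the trace of an adjoint state. The adjoint equation contains a measure, so the general theory gives this trace only a low integrability. The principle therefore does not tell us whether an optimal control can blow up, jump or oscillate near the set where the state touches its bound. This is the question studied here.

For ordinary differential equations the answer is classical. Under strong convexity and a regularity condition on the constraints, optimal controls are Lipschitz continuous (Hager [11], see also [9]). Less is known for partial differential equations. Lasiecka [12] obtained continuity in time, with values in $L^2(\Omega)$, for a class of quadratic parabolic problems. For distributed elliptic control, Casas, Mateos and Vexler [6] proved that the adjoint state is bounded. For distributed parabolic control, Christof and Vexler [7] obtained adjoint states of finite energy under a compatibility condition, and boundedness is left open by Casas, Mateos and Rösch [5]. For parabolic boundary control, the recent paper [4] still works with the regularity that holds for an arbitrary measure. We know of no earlier continuity theorem for parabolic boundary controls when $N\ge2$ and the constraint is imposed up to the boundary.

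Under the assumptions of Section 2, we prove that the control is bounded, and Hölder continuous on $\Gamma\times[0,T']$ for every $T'<T$. For $N=2,3$ we determine the exact range of exponents, which is $\alpha<1$. Thus the conclusion of Hager's theorem survives with an arbitrarily small loss, and the loss cannot be avoided.

The difficulty is already visible for the heat equation in a half-space, with $K=v^2/2$. Let $w$ be the trace of $\psi-y$, and let $\Lambda=(\partial_t-\Delta)^{1/2}$ act on the boundary. Up to regular terms, the optimality system reads $\Lambda w=p$, $\Lambda^*p=\mu$. Hence

$$w\ge0,\qquad \mathcal Mw\ge0,\qquad w\,\mathcal Mw=0,\qquad\text{where }\ \mathcal M=\Lambda^*\Lambda=(-\partial_t^2+\Delta^2)^{1/2}. \tag{3}$$

This is an obstacle problem for a nonlocal operator which has no maximum principle. (Otherwise the Lévy–Khintchine formula would force its symbol $(\tau^2+|\xi|^4)^{1/2}$ to equal $|\tau|+|\xi|^2$.) The comparison arguments of the usual theory of obstacle problems are therefore unavailable.

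We proceed in three stages. First we bound the trace of the adjoint state. The idea of controlling a potential from the support of its measure comes from the biharmonic obstacle problem [8], [1]; see also [6]. Next we prove decay of oscillation. The main point is to exclude jumps in time, and this uses the state constraint both before and after a contact point. Finally, for $N\le3$, we prove a Liouville theorem for (3) under subquadratic growth. For this purpose we show that a fourth order extension of $\mathcal M$ is positive when weighted with its own fundamental solution. Weighted positivity was introduced by Maz'ya for higher order elliptic equations [14]. The passage from Liouville theorems to estimates follows the blow-up method of L. Simon [19] and Serra [17].

Section 2 contains the assumptions, the results and two examples. Local estimates and boundedness are established in Section 3. Section 4 is devoted to two Liouville theorems, and the proofs are completed in Section 5.

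## 2 Assumptions and main results.

The set $\Omega\subset\mathbb R^N$, $N\ge2$, is bounded, open, connected and of class $C^{2,\alpha_1}$ for some $\alpha_1>0$. The operator is $Ay=-\sum_{i,j}D_i(a_{ij}(x)D_jy)$, where $(a_{ij})$ is symmetric, uniformly positive definite and of class $C^{1,\alpha_1}(\overline\Omega)$. The outward conormal derivative is $\partial/\partial n_A$.

### 2.1 Assumptions.

**(A1)** The functions $f,F,G$ are measurable, and of class $C^1$ in $y$. They are bounded, together with their $y$-derivatives, when $y$ stays in a bounded set. Moreover $f'_y$ is bounded from below.

**(A2)** The function $g$ is locally Lipschitz on $\overline\Sigma\times\mathbb R$ and of class $C^1$ in $y$, and $g'_y$ is bounded from below. The functions $L$ and $L'_y$ are locally Lipschitz on $\overline\Omega\times\mathbb R$.

**(A3)** $K\in C^2(\overline\Sigma\times\mathbb R)$, $\ \inf K''_{vv}>0$, and $|K(s,t,v)|\le C(1+|v|^\sigma)$.

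**(A4)** $\psi\in C^2(\overline Q)$, $y_0$ is Lipschitz, and $y_0<\psi(\cdot,0)$ on $\overline\Omega$.

**(A5)** $\underline v<\dfrac{\partial\psi}{\partial n_A}+g(s,t,\psi)$ on $\overline\Sigma$.

The inward pointing condition (A5) is void when $\underline v=-\infty$.

### 2.2 Extremals.

We call $(\bar y,\bar v,\bar p,\bar\mu)$ an *extremal* if $(\bar y,\bar v)$ satisfies (1), (2) and Pontryagin's principle in qualified form. This means that $\bar\mu$ is a nonnegative Radon measure supported in the contact set

$$Z=\{(x,t)\in\overline Q\mid\bar y(x,t)=\psi(x,t)\},$$

that $\bar p\in L^1(0,T;W^{1,1}(\Omega))$ is the weak solution of

$$\begin{aligned}&-\frac{\partial\bar p}{\partial t}+A\bar p+f'_y(\cdot,\bar y)\bar p=F'_y(\cdot,\bar y)+\bar\mu|_Q,\\ &\frac{\partial\bar p}{\partial n_A}+g'_y(\cdot,\bar y)\bar p=G'_y(\cdot,\bar y)+\bar\mu|_\Sigma,\qquad \bar p(T)=L'_y(\cdot,\bar y(T))+\bar\mu|_{\overline\Omega\times\{T\}},\end{aligned} \tag{4}$$

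and that, for almost every $z\in\Sigma$, $\bar v(z)$ minimizes $K(z,v)+\bar p(z)v$ over $v\ge\underline v$. If $\hat v(z,p)$ denotes the root of $K'_v(z,\cdot)+p=0$, the last condition is

$$\bar v(z)=\max\{\underline v,\hat v(z,\bar p(z))\}. \tag{5}$$

For finite $\underline v$, let $\underline y$ be the state corresponding to the constant control $\underline v$. The next statement links extremals with $(P)$. It is a simple consequence of [16].

**Proposition 2.1** *Assume (A1)–(A4). If $\underline v=-\infty$, every solution of $(P)$ is part of an extremal. If $\underline v$ is finite and $\underline y<\psi$ on $\overline Q$, the same is true, and $(P)$ has a solution.*

### 2.3 Statement of the main results.

**Theorem 2.1** *Assume (A1)–(A5), and let $(\bar y,\bar v,\bar p,\bar\mu)$ be an extremal. Then $\bar v$ and $\bar p|_\Sigma$ belong to $L^\infty(\Sigma)$, and there is $\alpha\in]0,1[$ such that*

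$$\bar v,\ \bar p|_\Sigma\in C^{\alpha,\alpha/2}(\Gamma\times[0,T'])\qquad\text{for every }T'<T. \tag{6}$$

**Theorem 2.2** *If in addition $N=2$ or $N=3$, then (6) holds for every $\alpha\in]0,1[$.*

Interior contact points are allowed, and they may accumulate at $\Sigma$. We do not settle continuity at $t=T$, nor the best exponent for $N\ge4$. An upper bound on the control is harmless if it is not attained, since (5) is then unchanged. Active upper bounds are not treated.

**Example 2.1.** The radiation problem of [16, Example 2.3] corresponds to $A=-\Delta$, $f=0$, $g=|y|^3y$, $\underline v=0$, and a constant $\psi$ with $0\le y_0<\psi$. Both (A5) and $\underline y<\psi$ hold. For Lipschitz $y_0$ and any cost satisfying (A1)–(A3), optimal controls thus exist, and all of them satisfy (6).

**Example 2.2 (the exponent $\alpha=1$ is excluded).** Let $\Omega$ be the unit ball, $N\ge2$, and take $A=-\Delta$, $g=L=\psi=0$, $K=v^2/2$, $\underline v=-\infty$. Let $\phi$ be the harmonic extension of $(x_1^+)^2$, and let $\phi_1=x\cdot\nabla\phi$. The function $\phi_1$ is harmonic and Hölder continuous on $\overline\Omega$. On $\Gamma$ we have $\partial_n\phi=\phi_1$ and

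$$\partial_n\phi_1=-\Delta_\Gamma\phi-(N-2)\phi_1=2\cdot\mathbf 1_{\{x_1<0\}}+G_1,\qquad G_1=-2+2N\phi-(N-2)\phi_1.$$

Choose smooth functions $\eta,e\ge0$ of $t$, with $0\not\equiv\eta\in C_c^\infty(]T/2,T[)$, $e(0)>0$, and $e=0$ on $[T/2,T]$. Set

$$f=\eta'\phi+e',\qquad F=-\eta'\phi_1y,\qquad G=\eta G_1y,\qquad y_0=-e(0).$$

Then

$$\bar y=-\eta\phi-e,\qquad \bar p=\eta\phi_1,\qquad \bar v=-\eta\phi_1,\qquad \bar\mu=2\eta\mathbf 1_{\{x_1<0\}}\,dsdt$$

form an extremal. By strict convexity, $\bar v$ is the unique optimal control.

On the sphere, the double layer kernel is a multiple of the single layer kernel (a constant if $N=2$). By Green's formula, $\phi_1|_\Gamma$ is therefore, up to a constant, the single layer potential of $4\cdot\mathbf 1_{\{x_1<0\}}$ plus a Hölder density. The jump produces a tangential derivative of order $|\log|x_1||$. Hence $\bar v$ is not Lipschitz in the space variable. Without the state constraint, the adjoint equation would have Hölder data and the optimal control would be of class $C^1$ in space.

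## 3 State equation and adjoint equation.

An extremal is fixed from now on. By (A4), $Z$ is a compact subset of $\overline\Omega\times[t_*,T]$ for some $t_*>0$.

For $z=(x,t)$ we put $|z|=\max\{|x|,|t|^{1/2}\}$. Distances are taken in this metric, and

$$Q_r(z)=\{z'\in\overline\Omega\times\mathbb R\mid |z'-z|<r\},\qquad\Sigma_r(z)=Q_r(z)\cap(\Gamma\times\mathbb R).$$

These cylinders are always centered on $\Gamma\times\mathbb R$. Their radii do not exceed a small number $r_0$, with $r_0^2<\min\{1,t_*\}/4$. Suprema and infima are essential ones, and $\operatorname{avg}_E$ is the mean over $E$. We call $\partial_tV+AV$ the *source* of a function $V$, and $\partial V/\partial n_A$ its *flux*. Unless measures are involved, solutions are weak solutions of locally finite energy.

### 3.1 Linear estimates.

We use the following classical results.

**(L1)** The Green function of the conormal problem and its derivatives satisfy Gaussian upper bounds [10]. In particular, a solution with bounded source and flux and with Lipschitz initial value belongs to $C^{\gamma,\gamma/2}(\overline Q)$ for every $\gamma<1$. A solution with zero source, zero initial value and flux $q$ supported in $\Sigma_r(z)$ is bounded by $Cr(\operatorname{avg}_{\Sigma_r(z)}|q|^\sigma)^{1/\sigma}$.

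**(L2)** A solution in $Q_{2r}(z)$ with bounded source, and with constant flux or zero trace, satisfies the usual scaled $C^{1+\gamma,(1+\gamma)/2}$ estimate in $Q_r(z)$, for every $\gamma<1$ [13, Chapters IV and VI].

**(L3)** Subsolutions are locally bounded from above by a multiple of the mean of their positive part. Solutions satisfy a local Hölder estimate. For a nonnegative supersolution $V$ and $s<1+2/N$, the $L^s$ mean of $V$ on a cylinder is bounded by a multiple of its infimum on a later cylinder (the weak Harnack inequality). See [15], [20] and [13, Chapter VI].

The statements in (L3) hold up to $\Gamma$, also with bounded zero order coefficients in the equation and in the boundary condition. Indeed, after flattening $\Gamma$, one writes $\int_{x_N=0}bV\varphi=-\int b\,D_N(V\varphi)$ and reflects evenly.

For some $s_0>1$, the weak Harnack inequality also bounds the $L^{s_0}$ mean of $r|\nabla V|$ on a cylinder of radius $r$. This follows from Hölder's inequality and Moser's local estimate $\int V^{-1-\varepsilon}|\nabla V|^2\le Cr^{-2}\int V^{1-\varepsilon}$, on choosing $(1+\varepsilon)s_0/(2-s_0)<1+2/N$.

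### 3.2 The gap between the state and its bound.

The function $w=\psi-\bar y$ is nonnegative and continuous, and vanishes exactly on $Z$. Its source is bounded, and its flux is

$$q=\frac{\partial\psi}{\partial n_A}+g(\cdot,\bar y)-\bar v.$$

The first lemma says that a nonnegative function cannot receive much flux shortly before it vanishes.

**Lemma 3.1** *Let $z=(x,t)\in\Sigma$, $8r\le r_0$, and let $z_0=(x_0,t_0)\in\overline Q$ satisfy $|z_0-z|\le r$. Put $D=Q_{8r}(z)\cap\{t'\le t_0\}$. Let $V\ge0$ be continuous on $D$, with source bounded in absolute value by $\varepsilon/r$ and with flux $\tilde q\in L^\sigma$. If $V(z_0)=0$, then*

$$\operatorname{avg}_{\Sigma_r(x,t-4r^2)}\tilde q^+\le C\varepsilon+C\Big(r^{-N-1}\int_{D\cap(\Gamma\times\mathbb R)}(\tilde q^-)^\sigma\Big)^{1/\sigma}. \tag{7}$$

**Proof.** Denote the right-hand side by $\eta$. Let $V_1$ start from zero at time $t-64r^2$, with source $\varepsilon/r$ and flux $\tilde q^-\mathbf 1_D$. By (L1), $0\le V_1\le Cr\eta$ on $D$. The function $V_2=V+V_1$ is a nonnegative supersolution in $D$, its flux is $\tilde q^+$, and $V_2(z_0)\le Cr\eta$.

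The cylinder $Q_{3r/2}(x,t-4r^2)$ ends at least $3r^2/4$ before $t_0$. By (L3), the mean of $V_2+r|\nabla V_2|$ on it is at most $Cr\eta$. Test the equation of $V_2$ with a cutoff supported in this cylinder and equal to one on $Q_r(x,t-4r^2)$. This gives (7). $\square$

The second lemma is a pointwise Schauder estimate. It will be used once $q$ is known to be bounded.

**Lemma 3.2** *Let $0<\gamma<1$, $S\ge1$, $|q_0|\le S$, and $z=(x,t)\in\Sigma$ with $t\ge t_*/2$. Suppose that $|q-q_0|\le S\rho^\gamma$ on $\Sigma_\rho(z)\cap\Sigma$ for all $\rho\in[r,r_0]$. Then there is an affine function $\ell$ of the space variable such that*

$$|\nabla\ell|\le CS,\qquad\frac{\partial\ell}{\partial n_A}(x)=q_0,\qquad|w-\ell|\le CS\rho^{1+\gamma}\ \text{ on }Q_\rho(z)\cap\overline Q\quad(r\le\rho\le r_0). \tag{8}$$

**Proof.** Consider the radii $\rho_j=2^jr\le r_0$. Let $w_j$ have zero source and zero initial value. Let its flux be the restriction of $q-q_0$ to $\Sigma_{\rho_0}(z)$ if $j=0$, and to $\Sigma_{\rho_j}(z)\setminus\Sigma_{\rho_{j-1}}(z)$ if $j\ge1$. By (L1), $|w_j|\le CS\rho_j^{1+\gamma}$.

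Fix $\gamma'\in]\gamma,1[$. For $j\ge1$, let $\ell_j$ be the first order spatial Taylor polynomial of $w_j$ at $z$. Its conormal derivative at $x$ is zero, and (L2) gives

$$|\nabla\ell_j|\le CS\rho_j^\gamma,\qquad|w_j-\ell_j|\le CS\rho_j^\gamma\,\rho\min\{1,(\rho/\rho_j)^{\gamma'}\}\quad\text{on }Q_\rho(z)\cap\overline Q.$$

The remainder $w-\sum_jw_j$ is bounded by $CS$. It has bounded source, and flux $q_0$ on $\Sigma_{r_0/2}(z)\cap\Sigma$, so (L2) applies to it as well. Adding its Taylor polynomial to $\sum_{j\ge1}\ell_j$ and summing the estimates, we obtain (8). $\square$

### 3.3 Adjoint equation.

Extend $f'_y(\cdot,\bar y)$ and $g'_y(\cdot,\bar y)$ by zero to $-1<t<T+1$. We write $\mathcal LU=\nu$ when

$$\iint_\Omega\Big(U\partial_t\varphi+\sum_{i,j}a_{ij}D_jUD_i\varphi+f'_yU\varphi\Big)dxdt+\iint_\Gamma g'_yU\varphi\,dsdt=\int\varphi\,d\nu$$

for all $\varphi\in C^1_c(\overline\Omega\times]-1,T+1[)$. By [16, Theorem 3.2], the terminal value problem with measure data has a unique solution in $L^1(W^{1,1})$. For some $s>1$, its norm in $L^s(W^{1,s})$ is controlled by the mass of the data.

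Let $p_0$ solve (4) with $\bar\mu$ replaced by zero; it is bounded. Let $p_1\ge0$ solve $\mathcal Lp_1=\bar\mu$, with $p_1=0$ for $t>T$. Let $\theta$ solve $\mathcal L\theta=0$, with $\theta=1$ for $t\ge T$. The function $\theta$ is continuous and lies between two positive constants. We set

$$u=p_1/\theta\ge0,$$

and define the trace of $u$ by the same formula. Then $\bar p=p_0+\theta u$, and

$$\mathcal L\big(\theta(u-m)\big)=\bar\mu\qquad\text{for every }m\in\mathbb R. \tag{9}$$

**Lemma 3.3** *Let $m\in\mathbb R$, $U=\theta(u-m)$ and $\kappa\ge8$.*

*(i) Suppose that $u\ge m$ in $Q_{2\kappa r}(z)$. If $Q_r(z')$ and $Q_r(z'')$ lie in $Q_{\kappa r}(z)$ and $t'-t''\ge3r^2$, then*

$$\Big(\operatorname{avg}_{Q_r(z')}(U+r|\nabla U|)^{s_0}\Big)^{1/s_0}\le C_\kappa\inf_{Q_r(z'')}(u-m).$$

*(ii) We have $\sup_{Q_r(z)}(m-u)\le C\operatorname{avg}_{Q_{2r}(z)}(m-u)^+$.*

*(iii) If $Q_{2r}(z)\cap Z=\emptyset$, then $\sup|U|$ and a scaled Hölder seminorm of $U$ on $Q_r(z)$ are at most $C\operatorname{avg}_{Q_{2r}(z)}|u-m|$.*

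*(iv) Let $2\kappa\varepsilon\le r_0$. For almost every $z=(x,t)\in\Sigma$ such that $\operatorname{dist}(z,Z)<\varepsilon$ and $u\ge m$ in $Q_{2\kappa\varepsilon}(z)$, there is $\rho>0$ with $\operatorname{dist}(z,Z)\le\rho<\varepsilon$ and*

$$u(z)-m\le C_\kappa(u-m)\qquad\text{a.e. on }\Sigma_{\kappa\rho/2}(z)\cap\{t'\le t-3\rho^2\}. \tag{10}$$

**Proof.** Approximate $\bar\mu$ by bounded nonnegative densities supported in shrinking neighborhoods of $Z$. The corresponding functions $U_j$ are supersolutions of finite energy. By the bound recalled above, compactness [18] and uniqueness, they converge to $U$ in $L^1$, and weakly in some $L^s(W^{1,s})$.

Now (ii) and (iii) follow from (L3), with time reversed. If $U\ge0$ in $Q_{2\kappa r}(z)$, the estimate for subsolutions shows that $U_j^-\to0$ locally uniformly there. We apply the weak Harnack inequality to $U_j+\varepsilon_j\theta$, for suitable $\varepsilon_j\to0$, and obtain (i).

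For (iv), it suffices by (i) to find $\rho$ such that

$$u(z)-m\le C\operatorname{avg}_{Q_\rho(z)}(u-m).$$

If $z\notin Z$, take $\rho=\operatorname{dist}(z,Z)$ and use (iii). If $z\in Z$, take $\rho$ small, and use that $\operatorname{avg}_{Q_\rho(z)}u\to u(z)$ for almost every $z\in\Sigma$.

To check this last fact, flatten $\Gamma$. For $x_N<\delta$, the function $p_1$ differs from its trace by at most $\int_0^\delta|D_Np_1|\,dx_N$. Apply Lebesgue's differentiation theorem on $\Sigma$ to the trace and to these integrals, with $\delta=1/j$, and let $j\to\infty$. $\square$

### 3.4 Boundedness of the control.

By (5), we have $q(z)=\beta(z,u(z))$ on $\Sigma$, where

$$\beta(z,m)=\frac{\partial\psi}{\partial n_A}(z)+g(z,\bar y(z))-\max\big\{\underline v,\ \hat v\big(z,p_0(z)+m\theta(z)\big)\big\}.$$

This function is nondecreasing in $m$, so $q\ge\beta(\cdot,0)\ge-C$.

By (A5) and the continuity of $\bar y$, we may decrease $r_0$ and find $\delta_0>0$ such that $\partial\psi/\partial n_A+g(\cdot,\bar y)-\underline v\ge2\delta_0$ within distance $r_0$ of $Z$. Since $\hat v(z,p)\to-\infty$ uniformly as $p\to+\infty$, there is $m_0$ such that

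$$\beta(z,m)\ge2\delta_0\qquad\text{if }m\ge m_0\text{ and }\operatorname{dist}(z,Z)\le r_0. \tag{11}$$

**Proposition 3.1** *The trace of $u$ is bounded. Hence $\bar p|_\Sigma$, $\bar v$ and $q$ are bounded.*

**Proof.** Let $\kappa\ge16$ and $\varepsilon\le r_0/(2\kappa)$. By Lemma 3.3(iii), the trace is bounded where $\operatorname{dist}(z,Z)\ge\varepsilon$.

At almost any other $z\in\Sigma$, take $\rho$ from Lemma 3.3(iv), with $m=0$. Choose $z_0\in Z$ with $|z_0-z|\le\rho$, and put $r=\kappa\rho/16$. Suppose that $u(z)\ge C_\kappa m_0$. By (10) and (11),

$$q\ge2\delta_0\qquad\text{on }\Sigma_{8r}(z)\cap\{t'\le t-3\rho^2\}.$$

The rest of $\Sigma_{8r}(z)\cap\{t'\le t_0\}$ has measure at most $Cr^{N-1}\rho^2$, and $q\ge-C$ there. Lemma 3.1, applied to $w$, gives

$$2\delta_0\le C\kappa\varepsilon+C\kappa^{-2/\sigma},$$

with $C$ independent of $\kappa$ and $\varepsilon$. This is false if we choose first $\kappa$ large and then $\varepsilon$ small. $\square$

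By (L1), the functions $\bar y$, $p_0$ and $\theta$ now belong to $C^{\gamma,\gamma/2}(\overline Q)$ for every $\gamma<1$. For $m,m'$ in a bounded interval, it follows that

$$|\beta(z,m)-\beta(z',m')|\le C\big(|z-z'|^\gamma+|m-m'|\big). \tag{12}$$

If $\operatorname{dist}(z,Z)\le r_0$ and $\beta(z,m)<2\delta_0$, the bound $\underline v$ is inactive in the definition of $\beta$, and

$$\partial_m\beta(z,m)=\frac{\theta(z)}{K''_{vv}\big(z,\hat v(z,p_0(z)+m\theta(z))\big)}. \tag{13}$$

For bounded $m$, the right-hand side is uniformly continuous and lies between two positive constants.

## 4 Two Liouville theorems.

This section is independent of the control problem. We set

$$n=N-1,\qquad H=\{(x',x_N,t)\mid x_N>0\},\qquad H_R=\{z\in\overline H\mid|z|<R\}.$$

We identify $\partial H$ with $\mathbb R^n\times\mathbb R$. The flux of a function $X$ on $\partial H$ is $-D_NX$.

### 4.1 Exclusion of jumps.

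**Theorem 4.1** *Let $X\in C(\overline H)$ solve the heat equation in $H$, with flux $q\in L^\infty(\partial H)$, and let $|X|\le C(1+|z|)^{1+\gamma}$ for some $\gamma<1$. Suppose that*

$$q\ge0,\qquad q=0\ \text{ for }t>0,\qquad X\ge0\ \text{ on }\partial H,\qquad X(0)=0.$$

*Then $X\equiv0$.*

**Proof.** *Step 1. Linear growth.* Let $\mathcal G$ be twice the heat kernel of $\mathbb R^N$, extended by zero to $t\le0$. For $R>0$, put

$$X^R(z)=\int_{\partial H}\Big[\mathcal G(z-\zeta)-\mathbf 1_{\{|\zeta|>2R\}}\big(\mathcal G(-\zeta)+x'\cdot\nabla'\mathcal G(-\zeta)\big)\Big]q(\zeta)\,d\zeta.$$

For $z\in H_R$, the bracket is $O(|z-\zeta|^{-N})$ if $|\zeta|\le2R$, and $O(R^2|\zeta|^{-N-2})$ otherwise. Hence $|X^R|\le CR$ on $H_R$.

The function $X^R$ is caloric, has flux $q$, and grows at most like $|z|\log|z|$. The even extension of $X-X^R$ is therefore an entire caloric function of subquadratic growth, and so an affine function of $x'$. This affine function is at least $-CR$ for $|x'|<R$ and at most $CR$ at the origin. Thus it is $O(R)$ on $H_R$, and $|X(z)|\le C|z|$.

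Differentiation of the formula shows that $-D_NX$ is the Poisson integral of $q$. In particular, $X+\|q\|_\infty x_N\ge0$.

*Step 2. The best slope.* We use the device of the best linear minorant, familiar in free boundary problems [2]. Let $c$ be the least nonnegative number such that $Y=X+cx_N\ge0$ for $t\le0$, and suppose that $c>0$. Along a sequence $R\to\infty$, the functions $Y_R=R^{-1}Y(Rx,R^2t)$ converge locally uniformly on $\overline H$ to a function $Y_\infty$.

Assume that $Y_\infty$ is positive at an interior point with time coordinate $t_1<0$. Compare $Y_R$ with the solution of the homogeneous Dirichlet problem whose value at $t_1$ is a fixed small bump. Hopf's lemma gives $Y_R\ge\varepsilon x_N$ on $H_\rho\cap\{t\le0\}$, with $\varepsilon,\rho>0$ independent of $R$. Letting $R\to\infty$, we find $Y\ge\varepsilon x_N$ for all $t\le0$. This contradicts the choice of $c$.

Thus $Y_\infty=0$ for $t\le0$. The function $Y_\infty-cx_N$ equals $-cx_N$ at $t=0$, has zero flux for $t>0$, and grows at most linearly. It is consequently negative on $\partial H\cap\{t>0\}$. This is impossible, because $X\ge0$ on $\partial H$.

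Hence $c=0$. The even extension of $X$ is supercaloric, is nonnegative for $t\le0$, and vanishes at the origin. By the strong minimum principle it vanishes for $t\le0$. By uniqueness for the Cauchy problem it vanishes for $t>0$ too. $\square$

### 4.2 The obstacle problem for $\mathcal M$.

On $\mathbb R^n\times\mathbb R$, let $\Lambda$, $\Lambda^*$ and $\mathcal M=\Lambda^*\Lambda$ be the Fourier multipliers with symbols

$$(|\xi|^2+i\tau)^{1/2},\qquad(|\xi|^2-i\tau)^{1/2},\qquad(|\xi|^4+\tau^2)^{1/2}.$$

Let $\chi\in C_c^\infty(\mathbb R^{n+1})$, and let $\mathcal S$ be a multiplier whose symbol is smooth off the origin and parabolically homogeneous of degree $d\ge0$. Then

$$|e^{-x_N\Lambda}\mathcal S\chi|+|e^{-x_N\Lambda^*}\mathcal S\chi|\le C(1+|z|)^{-N-1-d}\qquad\text{on }\overline H. \tag{14}$$

Indeed, the real part of the symbol of $\Lambda$ is comparable with $|\xi|+|\tau|^{1/2}$. The frequencies of size $2^{-j}$, $j\ge0$, therefore contribute at most $C_M2^{-j(N+1+d)}(1+2^{-j}|z|)^{-M}$ for every $M$. The high frequencies contribute a rapidly decreasing function.

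In particular, the formula $\langle\mathcal Mw,\chi\rangle=\int w\,\mathcal M\chi$ defines a distribution whenever $|w|\le C(1+|z|)^{1+\gamma}$ with $\gamma<1$.

**Theorem 4.2** *Let $n\in\{1,2\}$ and $0<\gamma<1$. Let $w\ge0$ be continuous on $\mathbb R^n\times\mathbb R$, and suppose that, for all $z=(x,t)$ and $h\in\mathbb R$,*

$$w(z)\le C(1+|z|)^{1+\gamma},\qquad|w(x,t+h)-w(x,t)|\le C(1+|h|)^{(1+\gamma)/2}. \tag{15}$$

*If $\mathcal Mw$ is a nonnegative measure supported in $\{w=0\}$, then $w$ is constant.*

To prove it, we add a real variable $y$. We write $Y=(t,y)$ and $r=|Y|$, and consider on $\mathbb R^n\times\mathbb R^2$ the operator

$$\mathcal P=-\Delta_Y+\Delta^2.$$

In the rest of this section, $\nabla$, $\Delta$ and $D^2$ without subscript act on $x$. The fundamental solution of $\mathcal P$ has partial Fourier transform $(2\pi)^{-1}K_0(|\xi|^2r)$, where $K_0(s)=\int_0^\infty e^{-s\cosh\vartheta}d\vartheta$. With $\lambda=1/\cosh\vartheta$, it is

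$$E(x,Y)=c_nr^{-n/2}\int_0^1\lambda^{n/2-1}e^{-\lambda|x|^2/(4r)}\frac{d\lambda}{\sqrt{1-\lambda^2}},\qquad c_n>0. \tag{16}$$

It is homogeneous of degree $-n$ under $(x,Y)\mapsto(Rx,R^2Y)$. It is smooth off the origin, since its full Fourier transform is homogeneous and smooth off the origin. The key to Theorem 4.2 is the following inequality.

**Lemma 4.1** *If $n\in\{1,2\}$, then for every real $V\in C_c^\infty(\mathbb R^n\times\mathbb R^2)$,*

$$\int V\,(\mathcal PV)\,E\,dxdY\ge\tfrac12V(0)^2. \tag{17}$$

**Proof of Lemma 4.1.** *Step 1. Reduction to a pointwise inequality.* We have the identity

$$V\mathcal PV=\tfrac12\mathcal P(V^2)+|\nabla_YV|^2+(\Delta V)^2-2\sum_{i,j}D_iD_j(D_iV\,D_jV).$$

Since $D^2E$ is locally integrable, the left-hand side of (17) equals

$$\tfrac12V(0)^2+\int\Big[\big(|\nabla_YV|^2+(\Delta V)^2\big)E-2D^2E(\nabla V,\nabla V)\Big]dxdY.$$

Use polar coordinates in $Y$, drop the angular derivative, and put $\Phi=rE$. It is enough to prove that, for each fixed angle and each $\varepsilon>0$,

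$$I_\varepsilon=\int_{r>\varepsilon}\Big[\big(V_r^2+(\Delta V)^2\big)\Phi-2D^2\Phi(\nabla V,\nabla V)\Big]dxdr\ge0.$$

Let $W=V_r-\Delta V$, so that $V_r^2+(\Delta V)^2=W^2+2V_r\Delta V$. Integrate by parts in $x$ and then in $r$. The boundary term at $r=\varepsilon$ is nonnegative, so

$$2\int\Phi V_r\Delta V\ge\int\Phi_r|\nabla V|^2-2\int(W+\Delta V)\,\nabla\Phi\cdot\nabla V.$$

Further integrations by parts in $x$ give

$$-2\int\Delta V\,\nabla\Phi\cdot\nabla V=2\int D^2\Phi(\nabla V,\nabla V)-\int\Delta\Phi\,|\nabla V|^2.$$

The Hessian terms cancel, and we are left with

$$I_\varepsilon\ge\int\Big[\Phi W^2-2W\,\nabla\Phi\cdot\nabla V+(\Phi_r-\Delta\Phi)|\nabla V|^2\Big].$$

By completing the square, we see that it suffices to prove

$$\Phi_r-\Delta\Phi-\frac{|\nabla\Phi|^2}{\Phi}\ge0. \tag{18}$$

*Step 2. Proof of (18).* By homogeneity we take $r=1$. Put $s=|x|^2/4$. Let $\langle\cdot\rangle$ denote the mean for the probability measure on $]0,1[$ proportional to

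$$\lambda^{n/2-1}e^{-s\lambda}(1-\lambda^2)^{-1/2}d\lambda.$$

Set $m=\langle\lambda\rangle$ and $I=\langle(1+\lambda)^{-1}\rangle$. From (16),

$$\frac{E_r}E=\Big\langle s\lambda-\frac n2\Big\rangle,\qquad\frac{\Delta E}E=\Big\langle\lambda\Big(s\lambda-\frac n2\Big)\Big\rangle,\qquad\frac{|\nabla E|^2}{E^2}=sm^2.$$

Integrating the derivative of $\lambda^{n/2}e^{-s\lambda}\sqrt{(1-\lambda)/(1+\lambda)}$ over $]0,1[$, we get

$$\Big\langle(1-\lambda)\Big(s\lambda-\frac n2\Big)\Big\rangle=-\Big\langle\frac\lambda{1+\lambda}\Big\rangle=I-1. \tag{19}$$

The left-hand side of (18) is therefore $E\,(I-sm^2)$.

Since $n\le2$, identity (19) also gives

$$s\langle\lambda(1-\lambda)\rangle=\frac n2(1-m)+I-1\le I-m.$$

The probability measure $\lambda(1-\lambda^2)^{-1/2}d\lambda$ has mean $\pi/4$. Multiplying it by the nonincreasing function $\lambda^{n/2-1}e^{-s\lambda}$ and normalizing cannot increase its mean. Hence $\langle\lambda^2\rangle\le\frac\pi4m$. With $c=1-\pi/4$, we obtain $csm\le I-m$.

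Finally, $(1+\lambda)^{-1}\le1-\lambda/2$ on $[0,1]$, so $I\le1-m/2$. Consequently

$$\frac{sm^2}I\le\frac mc\Big(1-\frac mI\Big)\le\frac{m(2-3m)}{c(2-m)}\le1.$$

The last inequality means that $3m^2-(2+c)m+2c\ge0$. It holds because the discriminant $c^2-20c+4$ is negative for $0.21<c<1$. $\square$

**Proof of Theorem 4.2.** *Step 1. Extension of a time difference.* Fix $h>0$, and let $w_h(x,t)=w(x,t+h)$ and $D=w_h-w$. The function $D$ is bounded and continuous. By the support condition,

$$D\,\mathcal MD=-w_h\,\mathcal Mw-w\,\mathcal Mw_h\le0.$$

Let $P_y$ be the kernel of $e^{-|y|\mathcal M}$. It is a parabolic dilate of $P_1$ and has integral one. It is integrable: the symbol of $P_1$ differs from $1$ by a term of order two at the origin, and the decomposition used for (14) gives $|P_1|\le C(1+|z|)^{-n-4}$.

Thus $U(\cdot,y)=P_y*D$ is bounded and continuous on $\mathbb R^{n+2}$, and $U(\cdot,0)=D$. For a test function $\varphi$, the Fourier transform gives

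$$\int P_y*(\mathcal P\varphi)(\cdot,y)\,dy=2\mathcal M\varphi(\cdot,0).$$

Hence $\mathcal PU=2\mathcal MD\otimes\delta_{y=0}$ is a Radon measure, and

$$U\,\mathcal PU\le0. \tag{20}$$

Moreover $U(\cdot,y)\to0$ uniformly as $|y|\to\infty$. To see this, note that the mean of the translates $D(\cdot,\cdot+jh)$, $0\le j<M$, is $(w_{Mh}-w)/M$. By (15),

$$\|U(\cdot,y)\|_\infty\le C\,\frac{(1+Mh)^{(1+\gamma)/2}}M+\|D\|_\infty\max_{j<M}\|P_y(\cdot,\cdot+jh)-P_y\|_{L^1}.$$

Let first $|y|\to\infty$ and then $M\to\infty$.

*Step 2. A local bound.* Let $\mathcal B_R=\{|x|<R,\ |Y|<R^2\}$. We claim that (20) implies

$$U(0)^2\le C\operatorname{avg}_{\mathcal B_R}U^2. \tag{21}$$

By scaling, assume that $R=1$. Let $U_\varepsilon$ be a mollification of $U$. Since $U$ is continuous and $\mathcal PU$ is a measure, (20) gives

$$\lim_{\varepsilon\to0}\int\varphi\,U_\varepsilon\mathcal PU_\varepsilon\le0\qquad\text{for }0\le\varphi\in C_c(\mathbb R^{n+2}). \tag{22}$$

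Choose cutoffs $\eta,\zeta\in C_c^\infty(\mathcal B_1)$, with $\eta=1$ on $\mathcal B_{1/2}$ and $\zeta=1$ near the support of $\eta$. Testing with $\zeta^4U_\varepsilon$ and interpolating the first derivatives in $x$ gives Caccioppoli's inequality

$$\mathcal E_\varepsilon:=\int_{\operatorname{supp}\eta}\big(U_\varepsilon^2+|\nabla U_\varepsilon|^2+|D^2U_\varepsilon|^2+|\nabla_YU_\varepsilon|^2\big)\le C_1\int\zeta^4U_\varepsilon\mathcal PU_\varepsilon+C_2\int_{\mathcal B_1}U_\varepsilon^2.$$

Let $\phi\ge0$ be smooth, of mass one, and supported in $\mathcal B_{1/4}$. Apply (17) to the translates of $\eta U_\varepsilon$ and average against $\phi$. We obtain

$$\tfrac12\int U_\varepsilon^2\phi\le\int\eta^2(E*\phi)\,U_\varepsilon\mathcal PU_\varepsilon+\int\eta\,(E*\phi)\,U_\varepsilon\,[\mathcal P,\eta]U_\varepsilon.$$

On the support of the commutator, $E*\phi$ and its derivatives are bounded independently of $\phi$. After one integration by parts in the third order terms, the last integral is at most $C\mathcal E_\varepsilon$. Let $\varepsilon\to0$ and use (22). Then let $\phi$ concentrate at the origin. This proves (21).

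*Step 3. Conclusion.* By Step 1, the right-hand side of (21) tends to zero as $R\to\infty$. The same argument applies with any center, so $U\equiv0$. Thus $w$ does not depend on $t$. Since $\int\mathcal M\chi\,dt=-\Delta\int\chi\,dt$, we get $-\Delta w=\mathcal Mw\ge0$. A nonnegative superharmonic function on $\mathbb R$ or $\mathbb R^2$ is constant. $\square$

## 5 Proof of the main results.

We return to the notation of Section 3 and fix $\gamma\in]0,1[$. For $z=(x,t)\in\Sigma$, put $d(z)=(T-t)^{1/2}$ and

$$\omega(z,r)=\sup_{\Sigma_r(z)}u-\inf_{Q_r(z)}u,\qquad\omega^*(z,r)=\max\Big\{r^\gamma,\ \sup_{r\le\rho\le r_0}(r/\rho)^\gamma\omega(z,\rho)\Big\}.$$

The supremum of $u$ is taken only on the boundary, because $u$ may be unbounded inside $\Omega$. Both $\omega$ and $\omega^*$ are bounded and nondecreasing in $r$. They dominate the oscillation of the trace of $u$ on $\Sigma_r(z)$.

### 5.1 Blow-up limits.

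Consider points $z_k=(x_k,t_k)\in\Sigma$, radii $r_k\to0$, and bounded sequences $m_k\in\mathbb R$, $\lambda_k>0$. We assume that

$$d(z_k)/r_k\to\infty,\qquad r_k^\gamma/\lambda_k\to0, \tag{23}$$

and that, for $r_k\le\rho\le r_0$,

$$u\ge m_k-C\lambda_k(\rho/r_k)^\gamma\ \text{ in }Q_\rho(z_k),\qquad u\le m_k+C\lambda_k(\rho/r_k)^\gamma\ \text{ on }\Sigma_\rho(z_k). \tag{24}$$

Flatten $\Gamma$ near $x_k$ by a chart

$$\Phi_k(x)=x_k+M_k\big(x',x_N+\phi_k(x')\big).$$

Here $M_k$ is a matrix with $M_kM_k^{\mathsf T}=(a_{ij}(x_k))$. The functions $\phi_k$ are bounded in $C^2$, and $\phi_k(0)=0$, $\nabla\phi_k(0)=0$. The Jacobian of $\Phi_k$ is constant. Put

$$\Psi_k(x,t)=\big(\Phi_k(r_kx),\,t_k+r_k^2t\big).$$

In these variables $A$ becomes a divergence form operator whose coefficients tend to the identity, locally in $C^1$.

Let $e_k$ be the last component of $\Phi_k^{-1}$. At $x_k$, the conormal derivative of $e_k$ is $-1/j_k$, where $j_k=|\nabla e_k(x_k)|$. The other components have zero conormal derivative there. We may assume that $j_k\to j>0$. Define

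$$b_k=-j_k\beta(z_k,m_k),\qquad B_k=\frac{b_k}{\lambda_k},\qquad u_k=\frac{u\circ\Psi_k-m_k}{\lambda_k},\qquad X_k=\frac{(w-b_ke_k)\circ\Psi_k}{\lambda_kr_k}.$$

Then $X_k+B_kx_N$ is nonnegative and vanishes exactly on $Z_k=\Psi_k^{-1}(Z)$.

The sequence $b_k$ is bounded. Hence $w-b_ke_k$ has uniformly bounded source. By (12), its flux is

$$\beta(z_k,u(z))-\beta(z_k,m_k)+O(|z-z_k|^\gamma). \tag{25}$$

We denote by $Z_\infty$ the set of limit points of sequences $\zeta_k\in Z_k$.

**Lemma 5.1** *Under (23) and (24), the following statements hold along a subsequence.*

*(a) The functions $u_k$ converge to some $u_\infty$ in $L^1_{loc}(\overline H)$, and their traces converge in $L^1_{loc}(\partial H)$. There is a measure $\mu\ge0$, supported in $Z_\infty$, such that*

$$\int_H(u_\infty\partial_t\varphi+\nabla u_\infty\cdot\nabla\varphi)=\int\varphi\,d\mu\qquad\text{for all }\varphi\in C_c^1(\overline H). \tag{26}$$

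*For $R\ge1$,*

$$\operatorname{avg}_{H_R}|u_\infty|+\sup_{H_R\cap\partial H}|u_\infty|+R^{-N}\mu(H_R)\le CR^\gamma. \tag{27}$$

*(b) Suppose also that $\operatorname{dist}(z_k,Z)=O(r_k)$. Then $B_k\to B\in]-\infty,+\infty]$, and $X_k$ converges locally uniformly to a caloric function $X$. We have $|X|\le C(1+|z|)^{1+\gamma}$ and $X\ge0$ on $\partial H$. The flux of $X$ is the local weak star limit of*

$$j\lambda_k^{-1}\big(\beta(z_k,m_k+\lambda_ku_k)-\beta(z_k,m_k)\big). \tag{28}$$

*The function $X$ vanishes on $Z_\infty\cap\partial H$. If $Z_\infty$ contains a point of $H$ with time coordinate $t_1$, then $X=0$ on $\partial H\cap\{t\le t_1\}$.*

**Proof.** (a) Apply Lemma 3.3(i) at a radius comparable with $Rr_k$, with $m=m_k-C\lambda_kR^\gamma$. By (24), the infimum appearing there is at most $C\lambda_kR^\gamma$. Together with Caccioppoli's inequality for $\theta$, this shows that

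$$U_k=\theta(z_k)^{-1}(\theta\circ\Psi_k)\,u_k$$

is locally bounded in $L^{s_0}(W^{1,s_0})$, and that $\operatorname{avg}_{H_R}|U_k|\le CR^\gamma$ for large $k$.

By (9), $U_k$ solves the rescaled adjoint equation, with a nonnegative measure $\mu_k$ supported in $Z_k$. The zero order coefficients are $O(r_k^2)$ in the interior and $O(r_k)$ on the boundary. Testing with cutoffs gives $\mu_k(H_R)\le CR^{N+\gamma}$ for large $k$.

The equation bounds $\partial_tU_k$, so $U_k$ is relatively compact in $L^1_{loc}$ by [18]. The traces converge because the gradients are uniformly integrable and, locally,

$$\|V\|_{L^1(\partial H)}\le\delta^{-1}\|V\|_{L^1(\{x_N<\delta\})}+\|\nabla V\|_{L^1(\{x_N<\delta\})}.$$

Since $\theta(z_k)^{-1}\theta\circ\Psi_k\to1$ locally uniformly, (a) follows.

(b) By (12) and (24), Lemma 3.2 applies with $q_0=\beta(z_k,m_k)$ and $S=C\lambda_kr_k^{-\gamma}$. Replace $\ell\circ\Phi_k$ by its linearization at the origin. The error is $O(S|x|^2)$, and the coefficient of $x_N$ is $b_k$. Hence there are affine functions $\ell_k(x')$ such that

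$$|X_k-\ell_k|\le CR^{1+\gamma}\qquad\text{on }H_R,\quad1\le R\le c/r_k. \tag{29}$$

We have $X_k\ge0$ on $\partial H$, and the source of $X_k$ is $O(r_k/\lambda_k)$. The comparison principle and the Dirichlet estimate in (L2) give

$$X_k\ge-C_R\Big(\sup_{H_{2R}}X_k^-+\frac{r_k}{\lambda_k}\Big)x_N\qquad\text{on }H_R. \tag{30}$$

Since $\ell_k$ does not depend on $x_N$, (29) and the sign on $\partial H$ show that $X_k^-$ is locally bounded. Thus $X_k\ge-C'_Rx_N$ on $H_R$.

Fix $R$ so large that $Z_k$ contains a point $\zeta_k\in H_{R/2}$. The function $X_k+\min\{B_k,C'_R\}x_N$ is nonnegative on $H_R$ and vanishes at $\zeta_k$. By (29), the affine function $\ell_k+\min\{B_k,C'_R\}x_N$ is then bounded from below on $H_R$ and bounded at $\zeta_k$, uniformly in $k$.

Moving from $\zeta_k$ in the tangential directions shows that $\nabla\ell_k$ is bounded. Moving in the direction of increasing $x_N$ shows that $B_k$ is bounded from below. Therefore $\ell_k$ and $X_k$ are locally bounded.

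By (24) and (25), the fluxes of $X_k$ are locally bounded as well. The Hölder and energy estimates give a limit $X$, and (23), (25) identify its flux.

If $B=+\infty$, the inequality $X_k+B_kx_N\ge(B_k-C'_R)x_N$ shows that $Z_k\cap H_R\subset\partial H$ for large $k$. Then $Z_\infty\subset\partial H\cap\{X=0\}$. If $B$ is finite, $X+Bx_N$ is a nonnegative caloric function vanishing on $Z_\infty$. The last two assertions follow, the second by the strong maximum principle. $\square$

### 5.2 Proof of Theorem 2.1.

**Proposition 5.1** *There are $\vartheta,\delta\in]0,1[$ and $r_1\in]0,r_0]$, depending on $\gamma$ and on the extremal, such that*

$$\omega(z,\vartheta r)\le(1-\delta)\,\omega^*(z,r)\qquad\text{for }z\in\Sigma,\quad r\le\min\{r_1,d(z)\}.$$

**Proof.** Otherwise there are $z_k\in\Sigma$ and $R_k\le\min\{1/k,d(z_k)\}$ such that

$$\omega(z_k,R_k/k^2)>(1-1/k)\lambda_k,\qquad\lambda_k:=\omega^*(z_k,R_k).$$

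Put $r_k=R_k/k$ and $m_k=\inf_{Q_{R_k}(z_k)}u$. Conditions (23) and (24) follow from the definition of $\omega^*$. We also have $u\ge m_k$ in $Q_{R_k}(z_k)$ and $u\le m_k+\lambda_k$ on $\Sigma_{R_k}(z_k)$. Consequently

$$\inf_{Q_{r_k/k}(z_k)}u\le m_k+\frac{\lambda_k}k,\qquad\sup_{\Sigma_{r_k/k}(z_k)}u\ge m_k+\Big(1-\frac1k\Big)\lambda_k. \tag{31}$$

*Step 1. The limit $X$ is zero.* We have $\operatorname{dist}(z_k,Z)=o(r_k)$. If this failed along a subsequence, Lemma 3.3(iii) would make the oscillation of $u$ on $Q_{r_k/k}(z_k)$ equal to $o(\lambda_k)$, contrary to (31). So Lemma 5.1(b) applies, and $X(0)=0$.

On $\partial H$ we have $0\le u_\infty\le1$. For small fixed $\varepsilon$, apply Lemma 3.3(i) with $m=m_k$, $z''=z_k$ and radius $\varepsilon r_k$. By the first inequality in (31), $u_\infty$ vanishes near every point of $\partial H\cap\{t>0\}$.

The function $\beta$ is nondecreasing and Lipschitz in $m$. By (28), the flux of $X$ is therefore bounded, nonnegative, and zero for $t>0$. Theorem 4.1 gives $X\equiv0$.

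Since $X_k+B_kx_N\ge0$, we get $B\ge0$. Thus $\beta(z_k,m_k)=-B_k\lambda_k/j_k\le\delta_0$ for large $k$. By (13) and the boundedness of the trace of $u$,

$$\beta(z_k,u)-\beta(z_k,m_k)\ge\min\{c(u-m_k),\delta_0\}\ge c'(u-m_k)\ge0\qquad\text{on }\Sigma_{r_k}(z_k). \tag{32}$$

*Step 2. A pointwise bound near $z_k$.* By (30) and $X\equiv0$, there are $\varepsilon_k\to0$ such that $X_k+\varepsilon_kx_N\ge0$ on $\Psi_k^{-1}(Q_{r_k}(z_k))$. Set

$$V=w-b_ke_k+\lambda_k\min\{B_k,\varepsilon_k\}\,e_k.$$

On $Q_{r_k}(z_k)$ we have $0\le V\le w$, so $V$ vanishes on $Z$ there. Its source is uniformly bounded. Since $\min\{B_k,\varepsilon_k\}\to0$, formula (25) shows that its flux is

$$\beta(z_k,u)-\beta(z_k,m_k)+o(\lambda_k),$$

uniformly on $\Sigma_{r_k}(z_k)$.

For large $k$ and almost every $z=(x,t)\in\Sigma_{r_k/k}(z_k)$, take $\rho$ from Lemma 3.3(iv), with $m=m_k$, $\kappa=8$ and $\varepsilon=r_k/20$. Apply Lemma 3.1 to $V$ at radius $\rho$. Its right-hand side is $o(\lambda_k)$, by (32) and because $\rho\le r_k=o(\lambda_k)$. Combining (10), (32) and (7), we obtain

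$$u(z)-m_k\le C\operatorname{avg}_{\Sigma_\rho(x,t-4\rho^2)}(u-m_k)=o(\lambda_k),$$

uniformly in $z$. This contradicts the second inequality in (31). $\square$

From the definition of $\omega^*$ and Proposition 5.1,

$$\omega^*(z,\vartheta^2r)\le\max\{\omega(z,\vartheta r),\ \vartheta^\gamma\omega^*(z,\vartheta r)\}\le\max\{1-\delta,\vartheta^\gamma\}\,\omega^*(z,r).$$

By iteration, there is $\alpha_0\in]0,1[$ such that

$$\omega^*(z,\rho)\le C(\rho/r)^{\alpha_0}\omega^*(z,r)\qquad\text{for }z\in\Sigma,\quad\rho\le r\le\min\{r_1,d(z)\}. \tag{33}$$

Thus the trace of $u$ belongs to $C^{\alpha_0,\alpha_0/2}(\Gamma\times[0,T'])$ for every $T'<T$. The same holds for $\bar p=p_0+\theta u$ and, by (5), for $\bar v$. With Proposition 3.1, this proves Theorem 2.1. $\square$

### 5.3 Proof of Theorem 2.2.

Since $\gamma<1$ is arbitrary, it suffices to prove that

$$\Theta(r)=\sup\{d(z)^\gamma\rho^{-\gamma}\omega(z,\rho)\mid z\in\Sigma,\ r\le\rho\le r_0\}$$

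remains bounded as $r\to0$. Suppose that it does not.

*Step 1. Choice of the sequence.* Choose $z_k\in\Sigma$ and $r_k\in[1/k,r_0]$ at which the expression above is at least $\Theta(1/k)/2$. Put $\lambda_k=\omega(z_k,r_k)$ and $m_k=u(z_k)$.

As $\omega$ and $d$ are bounded, we have $r_k\to0$ and (23). By (33), $\lambda_k\to0$. For every $z\in\Sigma$ with $d(z)\ge d(z_k)/2$, our choice gives

$$\omega(z,\rho)\le4\lambda_k(\rho/r_k)^\gamma\qquad(r_k\le\rho\le r_0). \tag{34}$$

In particular (24) holds, and Lemma 5.1(a) applies.

We shall prove that $\mu=0$. This is clear if $\operatorname{dist}(z_k,Z)/r_k\to\infty$ along the subsequence. In Steps 2 and 3 we may therefore assume that $\operatorname{dist}(z_k,Z)=O(r_k)$.

*Step 2. Properties of the limit $X$.* Since $B_k$ is bounded from below and $\lambda_k\to0$, we have $\limsup_k\beta(z_k,m_k)\le0$. By (13) and (28), along a further subsequence, the flux of $X$ is $c\,u_\infty$ for some constant $c>0$.

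Let $w_\infty=X|_{\partial H}$. For fixed $\zeta\in\partial H$ and large $k$, inequality (34) holds at $z=\Psi_k(\zeta)$. We apply Lemma 3.2 at this point, with $q_0=q(z)$ and $S=C\lambda_kr_k^{-\gamma}$, where $C$ does not depend on $\zeta$. The affine function in (8) is independent of time. Passing to the limit, we see that $w_\infty$ satisfies (15).

*Step 3. The limit solves (3).* For $\chi\in C_c^\infty(\partial H)$, define

$$\chi_1=e^{-x_N\Lambda}\chi,\qquad\chi_2=e^{-x_N\Lambda^*}\Lambda\chi.$$

The function $\chi_1$ is the Poisson integral of $\chi$ for the forward heat equation, and its flux is $\Lambda\chi$. The function $\chi_2$ solves the backward heat equation, with trace $\Lambda\chi$ and flux $\mathcal M\chi$.

Let $\eta_R$ be a cutoff at scale $R$, even in $x_N$. Test the equation of $X$ with $\eta_R\chi_2$ and equation (26) with $\eta_R\chi_1$, and move all derivatives onto the test functions. By (14), (27) and the growth of $X$, the terms containing derivatives of $\eta_R$ are $O(R^{\gamma-1})$. The remaining integrals converge absolutely. As $R\to\infty$ we obtain

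$$\int_{\partial H}w_\infty\,\mathcal M\chi=c\int_{\partial H}u_\infty\,\Lambda\chi=c\int\chi_1\,d\mu. \tag{35}$$

If $\chi\ge0$, then $\chi_1\ge0$. Hence $\mathcal Mw_\infty$ is a nonnegative measure.

Now let $\chi$ be supported in $\{w_\infty>0\}$. By Lemma 5.1(b), $\chi_1$ vanishes on $Z_\infty\cap\partial H$. If $Z_\infty$ has a point in $H$ at time $t_1$, the same lemma shows that $\chi=0$ for $t\le t_1$. Then $\chi_1$ vanishes at that point too. So the right-hand side of (35) is zero, and $\mathcal Mw_\infty$ is supported in $\{w_\infty=0\}$.

Since $n=N-1\le2$, Theorem 4.2 shows that $w_\infty$ is constant. By (35), $\int\chi_1\,d\mu=0$ for every $\chi$. At any given point of $\overline H$, we have $\chi_1>0$ for some $\chi\ge0$. Therefore $\mu=0$.

*Step 4. Conclusion.* By (26) and (27), the even extension of $u_\infty$ is an entire solution of the backward heat equation whose means grow sublinearly. It is thus a constant $c_0$.

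The traces of $u_k$ converge to $c_0$ locally uniformly. If $\operatorname{dist}(z_k,Z)/r_k\to\infty$, this follows from Lemma 3.3(iii). Otherwise it follows from the equicontinuity provided by (33) and (34). Hence

$$\sup_{\Sigma_{r_k}(z_k)}u\le m_k+\lambda_k(c_0+o(1)).$$

Lemma 3.3(ii), with $m=m_k+c_0\lambda_k$, and the convergence in $L^1_{loc}$ give

$$\inf_{Q_{r_k}(z_k)}u\ge m_k+\lambda_k(c_0-o(1)).$$

Thus $\omega(z_k,r_k)=o(\lambda_k)$, which contradicts the definition of $\lambda_k$. $\square$

### 5.4 Proof of Proposition 2.1.

For $M\in]\underline v,+\infty]$, let $(P_M)$ be problem $(P)$ with the additional constraint $v\le M$. By [16, Theorem 2.1], a solution $(y,v)$ of $(P_M)$ admits multipliers $\nu\ge0$ and $\mu\ge0$, not both zero, with $\mu$ supported in the contact set. The adjoint state $p$ solves (4) with $F'_y,G'_y,L'_y$ multiplied by $\nu$. Almost everywhere, $v(z)$ minimizes $\xi\mapsto\nu K(z,\xi)+p(z)\xi$ over the admissible interval.

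We exclude $\nu=0$ by the argument of [16, Example 2.3]. Suppose that $\nu=0$, and let $\bar t>0$ be the last time in the support of $\mu$. The weak Harnack inequality and the connectedness of $\Omega$ give $p>0$ on $\Gamma\times]0,\bar t[$. If $\underline v=-\infty$, the pointwise minimum does not exist. If $\underline v$ is finite, then $v=\underline v$ before $\bar t$. Hence $y=\underline y<\psi$ up to $\bar t$, which contradicts the support condition. We may therefore take $\nu=1$. The case $M=+\infty$ proves the assertions on extremals.

It remains to prove existence when $\underline v$ is finite and $\underline y<\psi$. For finite $M$, problem $(P_M)$ has a solution $(y_M,v_M)$. This follows from weak star compactness of the controls, compactness of the states in $C(\overline Q)$, and convexity of $K$.

By comparison, $\underline y\le y_M\le\psi$. Since the multiplier is nonnegative, the adjoint state is bounded from below independently of $M$. The pointwise minimum condition then gives $v_M\le M_0$, for some $M_0>\underline v$ independent of $M$. Thus $\inf(P_M)=\inf(P_{M_0})$ for every finite $M\ge M_0$.

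If $v$ is feasible for $(P)$, then $\min\{v,M\}$ is feasible for $(P_M)$, again by comparison. Its cost tends to that of $v$ as $M\to\infty$. Hence $(y_{M_0},v_{M_0})$ solves $(P)$. $\square$
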